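# Beyond i.i.d. for Compact Lie Groups: Distillable Asymmetry of Arbitrary States and a Central Limit Criterion for the Pure-State Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum state that breaks a symmetry can serve as a clock or a reference frame. The rates at which such states can be prepared and distilled are known in the i.i.d. regime for every compact Lie group. For arbitrary sequences, exact formulas have been available only for U(1). They require an optimization over nearby states, and the one for distillation requires pure states. In this Letter we treat arbitrary sequences of unitary representations of a compact Lie group, with vanishing error. The unit of resource is any finite-dimensional pure state that breaks a continuous symmetry. We determine the distillable asymmetry of every sequence of states, pure or mixed, and the asymmetry cost of every sequence of pure states. Neither formula contains an optimization over states or channels. The cost of mixed states is the infimum of the pure-state formula over exact purifications. The pure-state cost is infinite unless a central limit theorem holds along subsequences, and it is then fixed by the limiting quantum geometric tensors. For U(1), we exhibit pure states with extensive quantum Fisher information, infinite cost and zero distillable coherence, two copies of which are distillable at rate 1/2.

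***Introduction.***— A clock must change under time translations, and a gyroscope must change under rotations. The resource theory of asymmetry (RTA) measures this symmetry breaking by the state transformations that symmetric operations allow [1,2]. Its two basic tasks are dilution, which prepares a given state from copies of a standard one, and distillation, which recovers such copies.

In the independent and identically distributed (i.i.d.) regime, both tasks are well understood. For U(1), the pure-state rate is a ratio of quantum Fisher informations (QFIs) [1,3]. For a compact Lie group, it is fixed by the quantum geometric tensor (QGT) [4]. The rate between finite-dimensional mixed states was recently found as well [5].

Much less is known for correlated states. Yamaguchi and Tajima [6] built an analogue, for U(1), of the information-spectrum theory of entanglement [7]. They identified the cost and the distillable coherence of a sequence of pure states with the rates of smooth max- and min-QFIs, and they extended the cost formula to mixed states. To our knowledge, only bounds are known for distillation from general sequences of mixed states and for general sequences under other Lie groups [4,8].

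There are two obstacles. The method of Ref. [6] deconvolves an energy distribution on the integers, and such a distribution describes neither a mixed state nor a non-Abelian charge. Moreover, its formulas optimize over a ball of states at every system size, so they do not readily show even whether the cost is finite.

In this Letter we remove both obstacles. First, we determine the distillable asymmetry of an arbitrary sequence of states under a compact Lie group, using the negative eigenvalues of explicit operators. Second, we determine the cost of an arbitrary sequence of pure states, which is infinite unless the sequence is asymptotically Gaussian. Third, we give a necessary and sufficient condition for conversion between two pure sequences. It covers every source with finite cost and nonzero distillable asymmetry.

***Resource theory of asymmetry (RTA).***— Let $G$ be a compact Lie group with Haar probability measure $dg$ and Lie algebra $\mathfrak g\cong\mathbb R^n$. A system is a separable Hilbert space with a strongly continuous unitary representation $U$ of $G$. We write $\mathcal U_g(\rho)=U_g\rho U_g^\dagger$. A channel $\mathcal E$ is covariant if $\mathcal E\circ\mathcal U_g=\mathcal U'_g\circ\mathcal E$ for all $g$. A unit vector and its projector are denoted by the same letter.

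The terms of a sequence $\widehat\rho=\{\rho_m\}_m$ may live on unrelated systems. We write $\widehat\rho\succ\widehat\sigma$ if there are covariant channels with $D(\mathcal E_m(\rho_m),\sigma_m)\to0$, where $D$ is the trace distance.

Throughout, the reference $\phi$ is a pure state in a finite-dimensional representation $V$, whose orbit $\{\mathcal V_g(\phi)\}$ has dimension $d\ge1$. With $N=\lceil Rm\rceil$ and $\widehat\phi(R)=\{\phi^{\otimes N}\}_m$, set
$$
C_{\rm cost}(\widehat\rho)=\inf\{R>0\mid\widehat\phi(R)\succ\widehat\rho\},\qquad
C_{\rm dist}(\widehat\rho)=\sup\{R>0\mid\widehat\rho\succ\widehat\phi(R)\},
$$
where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The setting of Ref. [6], which we call the *clock setting*, has $G=\mathrm U(1)$ and $U_t=e^{-iHt}$ with $H$ of integer spectrum. Its reference is $\phi=(|0\rangle+|1\rangle)/\sqrt2$ with Hamiltonian $|1\rangle\langle1|$.

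The QGT of the reference is
$$
Q^\phi(X,Y)=\langle\dot V_X\phi|(1-\phi)|\dot V_Y\phi\rangle,\qquad \dot V_X=\tfrac{d}{dt}V_{e^{tX}}\big|_{t=0}.
$$
We identify such a form with a Hermitian matrix through $Q(X,Y)=X^TQY$, and use the positive semidefinite order. In the clock setting $Q^\phi=1/4$.

We need three further notions. The *characteristic function* of a state is
$$\chi_\rho(g)=\sqrt\rho\,U_g\sqrt\rho,$$
regarded as an operator on the support of $\rho$. For a pure state it is the number $\langle\psi|U_g|\psi\rangle$ studied in Ref. [2].

For a continuous function $f$ from $G$ to the trace-class operators on a Hilbert space, put
$$
f_\pi=d_\pi\int\overline{\pi(g)}\otimes f(g)\,dg,\qquad \|f\|_G=\sum_\pi\|f_\pi\|_1 .
$$
Here $\pi$ runs over the irreducible representations and $d_\pi$ is the dimension of $\pi$. For scalar $f$, this is the norm of Eymard's Fourier algebra [9]. We call $f$ *positive* if $\|f\|_G<\infty$ and all $f_\pi\ge0$, and *normalized* if $\operatorname{Tr}f(\mathrm{id})=1$.

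Finally, the reference defines a length on $G$,
$$\ell(g)=D(\mathcal V_g(\phi),\phi)=\sqrt{1-|\chi_\phi(g)|^2}.$$
It satisfies $\ell(g^{-1})=\ell(g)$ and $\ell(gh)\le\ell(g)+\ell(h)$, and it vanishes exactly on the symmetry group $K$ of $\phi$. Let $\beta_{m,T}\in L^2(G)$ be the unit vector proportional to the indicator of $\{\ell\le T/\sqrt m\}$. With $L$ the left regular representation, the *window* is
$$\kappa_{m,T}(g)=\langle\beta_{m,T}|L_g|\beta_{m,T}\rangle\in[0,1].$$
It vanishes for $\ell(g)>2T/\sqrt m$. In the clock setting it is, for large $m$, a triangular function of $t$.

***Main results.***— We start with the quantities for distillation. For $m>4T^2$, the function $\chi_\phi$ has no zero on the support of the window, so we may define
$$
f^{m,R,T}=\kappa_{m,T}\,\chi_\phi^{-N}\chi_{\rho_m},\qquad
\mathcal N_m(R,T)=\sum_\pi\operatorname{Tr}\big(f^{m,R,T}_\pi\big)_- . \tag{1}
$$
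The function is set to zero outside the window, and $(\cdot)_-\ge0$ is the negative part of a Hermitian operator. The *spectral inf-rate* is
$$
\underline{\mathcal R}(\widehat\rho)=\sup\Big\{R>0\ \Big|\ \lim_{m\to\infty}\mathcal N_m(R,T)=0\text{ for every }T>0\Big\}.
$$
In the clock setting, Eq. (1) deconvolves a binomial distribution from the operator-valued energy distribution $\sqrt{\rho_m}\,\Pi_j\sqrt{\rho_m}$, where $\Pi_j$ projects onto energy $j$. Regularizing a deconvolution by a window is a familiar device in statistics [10].

We call $\widehat\rho$ *localizable* if
$$
\lim_{T\to\infty}\limsup_{m\to\infty}\|(1-\kappa_{m,T})\chi_{\rho_m}\|_G=0. \tag{2}
$$
By Lemma 6 below, this means that $g$ can be estimated from $\mathcal U_g(\rho_m)$, modulo $K$, with precision $O(1/\sqrt m)$.

We next introduce the quantities for dilution. A sequence $\widehat\psi$ of pure states is *regular* if
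$$
\lim_{\delta\to0}\limsup_{m\to\infty}\ \sup_{\ell(g)\le\delta/\sqrt m}D(\mathcal U_g(\psi_m),\psi_m)=0 .
$$
In particular, a regular sequence is asymptotically invariant under $K$. For $X,Y\in\mathfrak g$, let
$$
\Gamma_m(X,Y)=\chi_{\psi_m}\big(e^{-X/\sqrt m}e^{Y/\sqrt m}\big),\qquad
\Gamma_m^\circ(X,Y)=\frac{\Gamma_m(X,Y)}{\Gamma_m(X,0)\,\Gamma_m(0,Y)} .
$$
A matrix $Q\ge0$ is the *limiting QGT* along a subsequence if, along that subsequence,
$$
\Gamma_m^\circ(X,Y)\to e^{Q(X,Y)}\quad\text{for all }X,Y\in\mathfrak g. \tag{3}
$$
This includes the requirement that the denominator be eventually nonzero. We call $\widehat\psi$ *normal* if it is regular and every subsequence has a further subsequence with a limiting QGT. Let $\Sigma(\widehat\psi)$ be the set of limiting QGTs. The *spectral sup-rate* is
$$
\overline{\mathcal R}(\widehat\psi)=
\begin{cases}
\inf\{R>0\mid RQ^\phi\ge Q\text{ for all }Q\in\Sigma(\widehat\psi)\}&\text{if $\widehat\psi$ is normal},\\
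\infty&\text{otherwise}.
\end{cases}
$$

Our main result is as follows.

**Theorem 1.** *Let $G$ be a compact Lie group, and let the reference $\phi$ be a finite-dimensional pure state whose orbit has positive dimension.*

*(i) For every sequence $\widehat\rho$ of states, pure or mixed,*
$$
C_{\rm dist}(\widehat\rho)=\begin{cases}\underline{\mathcal R}(\widehat\rho)&\text{if $\widehat\rho$ is localizable},\\0&\text{otherwise}.\end{cases}
$$

*(ii) For every sequence $\widehat\psi$ of pure states, $C_{\rm cost}(\widehat\psi)=\overline{\mathcal R}(\widehat\psi)$.*

No assumption is made on the dimensions, moments or correlations of the sequence. For pure states in the clock setting, Theorem 1 evaluates the spectral QFI rates of Ref. [6], since those equal the same operational quantities. The answer then has a probabilistic form.

**Corollary 2.** *In the clock setting, let $E_m$ be the outcome of an energy measurement on a pure state $\psi_m$. Let $a_m$ be a median of $E_m$, and put $Z_m=(E_m-a_m)/\sqrt m$.*

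*(i) $C_{\rm cost}(\widehat\psi)$ is finite if and only if the laws of $Z_m$ are tight and all their weak limit points are Gaussian, with variance zero allowed. It then equals four times the largest variance of a limit point.*

*(ii) If $\widehat\psi$ is localizable and $Z_m$ converges in law to $\mu$, then*
$$C_{\rm dist}(\widehat\psi)=4\sup\{v\ge0\mid\mu=\gamma_v*\nu\text{ for some probability law }\nu\},$$
*where $\gamma_v$ is the centered Gaussian law of variance $v$.*

As an example, take the $m$-qubit W state in the basis $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$,
$$|W_m\rangle=m^{-1/2}\sum_{j=1}^m|+\cdots+\,-_j\,+\cdots+\rangle .$$
Its QFI is $3m-2$. Nevertheless, Sec. S9 of the Supplemental Material shows that
$$
C_{\rm cost}(\widehat W)=\infty,\qquad C_{\rm dist}(\widehat W)=0,\qquad C_{\rm dist}(\{W_m\otimes W_m\}_m)=\tfrac12 . \tag{4}
$$
The lower bounds on the cost from smooth skew information rates [8] are at most $3$ here, so they can miss the cost by an infinite amount.

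The cost formula extends to mixed states. As in Ref. [6], an infimum over purifications remains, but no smoothing is needed.

**Theorem 3.** *For every sequence $\widehat\rho$, we have $C_{\rm cost}(\widehat\rho)=\inf_{\widehat\Psi}\overline{\mathcal R}(\widehat\Psi)$. The infimum is over sequences of exact purifications $\Psi_m$ of $\rho_m$, with arbitrary representations on the purifying systems.*

Theorem 1(ii) is a special case of the following conversion law. Primes refer to the target.

**Theorem 4.** *Let $\widehat\psi$ be a regular and localizable sequence of pure states, and let $\widehat\psi'$ be any sequence of pure states.*

*(i) $\widehat\psi\succ\widehat\psi'$ if and only if $\widehat\psi'$ is regular and, for every finite $\mathcal X\subset\mathfrak g$, there are positive semidefinite matrices $\Theta_m$ with unit diagonal such that*
$$\Gamma_m(X,Y)-\Gamma'_m(X,Y)\,\Theta_m(X,Y)\to0\qquad(X,Y\in\mathcal X). \tag{5}$$

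*(ii) Suppose that $\widehat\psi$ is also normal. Then $\widehat\psi\succ\widehat\psi'$ if and only if $\widehat\psi'$ is normal and $Q\ge Q'$ whenever $Q$ and $Q'$ are limiting QGTs of the two sequences along a common subsequence.*

By Theorem 1, part (ii) applies to every pure source with $C_{\rm dist}>0$ and $C_{\rm cost}<\infty$. For these sources it closes the gap between the necessary condition and the sufficient condition of Ref. [6].

***One-shot convertibility to pure states.***— Our proofs rest on a division criterion whose constants depend on neither the systems nor the group.

**Theorem 5.** *Let $\rho$ be any state and $\psi$ a pure state. Let $w$ range over the normalized positive functions with values in the operators on the support of $\rho$.*

*(i) If a covariant channel satisfies $D(\mathcal E(\rho),\psi)\le\epsilon$, then $\|\chi_\rho-\chi_\psi w\|_G\le\sqrt{8\epsilon}$ for some $w$.*

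*(ii) If $\|\chi_\rho-\chi_\psi w\|_G\le\delta$ for some $w$, then a covariant channel satisfies $D(\mathcal E(\rho),\psi)\le\sqrt\delta$.*

For pure $\rho$ and zero error, this is the criterion of Marvian and Spekkens [2], which for U(1) is the a-majorization of Ref. [6]. The proof of (ii) builds on the treatment of approximate unitary equivalence in Ref. [2]. One-shot criteria of a different, entropic kind appear in Ref. [11].

***Proof of Theorem 1.***— We use Theorems 4 and 5, the properties (F1)–(F3) of the norm in Sec. S1, and two lemmas. All are proved in the Supplemental Material, independently of Theorem 1.

**Lemma 6.** *A sequence $\widehat\rho$ is localizable if and only if the following holds. For every $\eta>0$ there is $S<\infty$ such that, for all large $m$, some finite-outcome measurement on $\mathcal U_g(\rho_m)$, with $g$ Haar distributed, returns $x\in G$ with*
$$\Pr[\ell(g^{-1}x)>S/\sqrt m]\le\eta .$$
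*The sequence $\widehat\phi(R)$ is localizable for every $R>0$.*

**Lemma 7.** *For fixed $R,T>0$, the norm $\|\kappa_{m,T}\chi_\phi^{-N}\|_G$ stays bounded as $m\to\infty$.*

Abbreviate $\kappa=\kappa_{m,T}$, $f=f^{m,R,T}$ and $\mathcal N_m=\mathcal N_m(R,T)$. For large $m$, Lemma 7 shows that $f$ has finite norm. It is normalized and satisfies $f(g^{-1})=f(g)^\dagger$. By (F3), $f=f^+-f^-$ with $f^\pm$ positive, and
$$\|f^-\|_G=\mathcal N_m,\qquad\|f^+\|_G=1+\mathcal N_m,\qquad\|f\|_G=1+2\mathcal N_m. \tag{6}$$

For (i), it suffices to show that, for each $R>0$,
$$
\widehat\rho\succ\widehat\phi(R)\iff\widehat\rho\text{ is localizable and }\mathcal N_m(R,T)\to0\text{ for all }T. \tag{7}
$$

Assume $\widehat\rho\succ\widehat\phi(R)$. Theorem 5(i) gives $\chi_{\rho_m}=\chi_\phi^Nw_m+r_m$, with $w_m$ normalized and positive and $\|r_m\|_G\to0$. Since $\|\kappa\|_G=\|w_m\|_G=1$,
$$\|(1-\kappa)\chi_{\rho_m}\|_G\le\|(1-\kappa)\chi_\phi^N\|_G+2\|r_m\|_G .$$
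As $\widehat\phi(R)$ is localizable, so is $\widehat\rho$. Furthermore, $f=\kappa w_m+\kappa\chi_\phi^{-N}r_m$, and Eq. (6) gives
$$1+2\mathcal N_m\le1+\|\kappa\chi_\phi^{-N}\|_G\,\|r_m\|_G .$$
By Lemma 7, $\mathcal N_m\to0$ for every $T$.

Conversely, assume the right side of Eq. (7). The function $w_m=f^+/(1+\mathcal N_m)$ is normalized and positive, and $\|f-w_m\|_G\le2\mathcal N_m$. Because $\chi_\phi^Nf=\kappa\chi_{\rho_m}$ and $\|\chi_\phi^N\|_G=1$,
$$\|\chi_{\rho_m}-\chi_\phi^Nw_m\|_G\le\|(1-\kappa)\chi_{\rho_m}\|_G+2\mathcal N_m .$$
By Theorem 5(ii), the right side bounds the square of the optimal conversion error, and that error does not depend on $T$. Letting $m\to\infty$ and then $T\to\infty$ shows that the error tends to zero. This proves (i).

For (ii), we check that $\widehat\phi(R)$ is an admissible source in Theorem 4(ii). It is localizable by Lemma 6. It is regular because $1-|\chi_\phi(g)|^{2N}\le N\ell(g)^2$. Inserting $1=\phi+(1-\phi)$ between $V_{e^{-tX}}$ and $V_{e^{tY}}$ gives
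$$
\chi_\phi(e^{-tX}e^{tY})=\chi_\phi(e^{-tX})\chi_\phi(e^{tY})+t^2Q^\phi(X,Y)+O(t^3).
$$
For this sequence, therefore,
$$\Gamma^\circ_m(X,Y)=\big[1+Q^\phi(X,Y)/m+O(m^{-3/2})\big]^N\to e^{RQ^\phi(X,Y)} .$$
So $\widehat\phi(R)$ is normal, with the single limiting QGT $RQ^\phi$. By Theorem 4(ii), $\widehat\phi(R)\succ\widehat\psi$ if and only if $\widehat\psi$ is normal and $RQ^\phi\ge Q$ for all $Q\in\Sigma(\widehat\psi)$. Taking the infimum over $R$ proves (ii). ∎

***Conclusion and Discussions.***— For compact Lie groups and vanishing error, we have determined the distillable asymmetry of all sequences of states and the cost of all sequences of pure states, relative to a finite-dimensional pure reference that breaks a continuous symmetry. Distillation asks whether an asymptotically Gaussian factor can be divided out of the input. Dilution asks whether the target is a factor of a Gaussian, which forces the target itself to be Gaussian. This difference explains Eq. (4) and shows where the parallel with entanglement theory ends.

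Two questions remain. We have not removed the infimum over purifications in Theorem 3. We also have not determined the rates at a fixed nonzero error.

---

# Supplemental Material

Sections S1–S8 prove the statements of the main text. Section S9 evaluates examples, and Sec. S10 treats Hamiltonians without a period.

## S1. Properties of the norm and of the window

Let $E$ be a separable Hilbert space, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm.

**(F1)** For Hilbert–Schmidt operators $A,B$ from $E$ to a system, $f(g)=A^\dagger U_gB$ satisfies $\|f\|_G\le\|A\|_2\|B\|_2$. Every $f$ of finite norm has such a form, with equality. The positive functions are exactly those of the form $A^\dagger U_gA$, and for them $\|f\|_G=\operatorname{Tr}f(\mathrm{id})$.

**(F2)** We have $\sup_g\|f(g)\|_1\le\|f\|_G$. For scalar $u$, we have $\|uf\|_G\le\|u\|_G\|f\|_G$, and $uf$ is positive if $u$ and $f$ are.

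**(F3)** Suppose that $\|f\|_G<\infty$ and $f(g^{-1})=f(g)^\dagger$. Then each $f_\pi$ is Hermitian, and $f=f^+-f^-$, where $f^\pm$ is the positive function with coefficients $(f_\pi)_\pm$. Moreover, $\operatorname{Tr}f(\mathrm{id})=\|f^+\|_G-\|f^-\|_G$.

*Proof.* Decompose the system as $\bigoplus_\pi\mathbb C^{d_\pi}\otimes\mathcal M_\pi$. Write $A=\bigoplus_\pi\sum_i|i\rangle\otimes A_{\pi i}$ with $A_{\pi i}:E\to\mathcal M_\pi$, and define the *blocks*
$$\mathbf A_\pi=\sum_i\langle i|\otimes A_{\pi i}:\ \mathbb C^{d_\pi}\otimes E\to\mathcal M_\pi .$$
Then $\sum_\pi\|\mathbf A_\pi\|_2^2=\|A\|_2^2$, and every square-summable family of blocks comes from some $A$. Since $f(g)=\sum_{\pi,i,j}\pi_{ij}(g)A_{\pi i}^\dagger B_{\pi j}$, Schur orthogonality gives
$$f_\pi=\mathbf A_\pi^\dagger\mathbf B_\pi. \tag{S.1}$$
The bound in (F1) follows by Cauchy–Schwarz.

Conversely, take $\mathcal M_\pi=\mathbb C^{d_\pi}\otimes E$. The polar decomposition factors each $f_\pi$ as in Eq. (S.1), with $\|\mathbf A_\pi\|_2^2=\|\mathbf B_\pi\|_2^2=\|f_\pi\|_1$, and with $\mathbf A_\pi=\mathbf B_\pi$ if $f_\pi\ge0$. A continuous function is determined by its coefficients, so (F1) follows.

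Property (F2) follows from (F1), using the tensor product of the two factorizations for $uf$. For (F3), substitute $g\to g^{-1}$ in the definition of $f_\pi$ and apply (F1). ∎

We also need two geometric facts. The map $gK\mapsto\mathcal V_g(\phi)$ embeds $M=G/K$ as a compact $d$-dimensional submanifold of the Hermitian matrices, with
$$\|\mathcal V_g(\phi)-\mathcal V_h(\phi)\|_2=\sqrt2\,\ell(g^{-1}h).$$
Haar measure induces the normalized volume on $M$. Hence $\{\ell\le r\}$ has measure $c_0r^d(1+o(1))$ as $r\to0$, with $c_0>0$. The set $\{\ell\le r\}$ and its left translate by $g$ both contain $\{\ell\le r-\ell(g)\}$. Thus, for $S<T$,
$$
\liminf_{m\to\infty}\ \inf_{\ell(g)\le S/\sqrt m}\kappa_{m,T}(g)\ge(1-S/T)^d. \tag{S.2}
$$

Next, $Y\mapsto e^YK$, restricted to a complement of the Lie algebra of $K$, is a chart of $M$ near the base point. So there is a constant $c$ such that every $h$ with small $\ell(h)$ equals $e^Yk$ with $k\in K$ and $|Y|\le c\,\ell(h)$. Enlarging $c$, we also have $\ell(e^{-X}e^Y)\le c|X-Y|$. Given $T,\delta>0$, let $\mathcal X$ be a finite $(\delta/c)$-net of the ball of radius $cT$ in $\mathfrak g$. For all large $m$,
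$$
\ell(h)\le T/\sqrt m\ \Longrightarrow\ \ell(e^{-X/\sqrt m}h)\le\delta/\sqrt m\ \text{ for some }X\in\mathcal X. \tag{S.3}
$$

## S2. Proof of Theorem 5

Let $E$ be the support of $\rho$, and regard $\sqrt\rho$ as a map from $E$ into the input system.

(i) We may assume $\epsilon<1$, since the norm in question never exceeds $2$. By the covariant Stinespring theorem [12], $\mathcal E=\operatorname{Tr}_F(J\cdot J^\dagger)$ for a system $F$ and an isometry with $JU_g=(U'_g\otimes U''_g)J$. This holds for separable spaces too. Indeed, if $J$ is a minimal dilation, so is $(U_g'^\dagger\otimes1)JU_g$, which therefore equals $(1\otimes U''_g)J$ for a unique unitary $U_g''$. Uniqueness gives the group law, and continuity holds on the total set of vectors $(\langle a|\otimes1)J\xi$.

Put $A=J\sqrt\rho$, so that $A^\dagger(U'_g\otimes U''_g)A=\chi_\rho(g)$. Let $p=\langle\psi|\mathcal E(\rho)|\psi\rangle\ge1-\epsilon$, and define
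$$C=p^{-1/2}(\langle\psi|\otimes1)A,\qquad B=|\psi\rangle\otimes C,\qquad w(g)=C^\dagger U''_gC .$$
Then $w$ is normalized and positive, and $B^\dagger(U'_g\otimes U''_g)B=\chi_\psi(g)w(g)$. Also $\|A-B\|_2^2=2-2\sqrt p\le2\epsilon$. By (F1),
$$\|\chi_\rho-\chi_\psi w\|_G\le2\|A-B\|_2\le\sqrt{8\epsilon}.$$

(ii) Write $w(g)=C^\dagger U''_gC$ by (F1), and put $A=\sqrt\rho$ and $B=|\psi\rangle\otimes C$. On the system with multiplicity spaces $\mathbb C^{d_\pi}\otimes E$, let $A^0$ and $B^0$ be the operators with blocks $\sqrt{(\chi_\rho)_\pi}$ and $\sqrt{(\chi_\psi w)_\pi}$.

By Eq. (S.1), the polar decompositions of the blocks of $A$ give an intertwining partial isometry $I$ with $IA^0=A$ and $I^\dagger A=A^0$. Any intertwining partial isometry defines a covariant channel
$$\sigma\mapsto I\sigma I^\dagger+\operatorname{Tr}[(1-I^\dagger I)\sigma]\,\omega,$$
where $\omega$ is an invariant state. Thus $\rho=AA^\dagger$ and $A^0A^{0\dagger}$ are exactly interconvertible. The same holds for $BB^\dagger=\psi\otimes CC^\dagger$ and $B^0B^{0\dagger}$.

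The Powers–Størmer inequality [13] states that $\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|_1$ for positive trace-class operators. Applying it to each block gives
$$D(A^0A^{0\dagger},B^0B^{0\dagger})\le\|A^0-B^0\|_2\le\sqrt\delta .$$
Now map $\rho$ to $A^0A^{0\dagger}$, apply the channel that sends $B^0B^{0\dagger}$ to $\psi\otimes CC^\dagger$, and discard the second factor. ∎

## S3. Proof of Lemma 6

Let $\{M_x\}_{x\in\Omega}$ be a measurement with $\Omega\subset G$ finite. We suppress the indices $m$ and $T$. Let $G$ act on $L^2(G\times\Omega;\mathcal H)$ by left translation of the first argument only. Define
$$(J\xi)(h,x)=\sqrt{M_x}\,U_h^\dagger\xi,\qquad(J'F)(h,x)=F(h,x)\otimes L_{hx}\beta .$$
Both maps are intertwining isometries, where the added factor carries the representation $L$. Put $B=J'J\sqrt\rho$ and $B'=(J\sqrt\rho)\otimes|\beta\rangle$, and let $\widetilde U$ be the representation on their common target. Then
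$$B^\dagger\widetilde U_gB=\chi_\rho(g),\qquad B'^\dagger\widetilde U_gB'=\kappa(g)\chi_\rho(g).$$
Their overlap is
$$\operatorname{Tr}B'^\dagger B=\int dh\sum_x\operatorname{Tr}[M_xU_h^\dagger\rho U_h]\,\kappa(hx)=\mathbb E\,\kappa(g^{-1}x),$$
where $g=h^{-1}$. By (F1),
$$\|(1-\kappa)\chi_\rho\|_G^2\le4\|B-B'\|_2^2=8\big(1-\mathbb E\,\kappa(g^{-1}x)\big).$$
For measurements as in the lemma, Eq. (S.2) bounds the upper limit of the right side by $8[1-(1-\eta)(1-S/T)^d]$. Letting $T\to\infty$ and then $\eta\to0$ gives Eq. (2).

Conversely, assume Eq. (2). Theorem 5(ii), with target $\beta_{m,T}$ and $w=\chi_{\rho_m}$, converts $\rho_m$ to $\beta_{m,T}$ with error at most $\eta$, for a suitable $T$ and all large $m$. Measuring the position of $L_g\beta_{m,T}$ gives $x$ with $\ell(g^{-1}x)\le T/\sqrt m$. Rounding $x$ to a finite $(1/\sqrt m)$-net gives the required measurement, with $S=T+1$.

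It remains to treat $\widehat\phi(R)$. Fix a finite informationally complete measurement $\{E_a\}$ on one copy, and Hermitian matrices $y_a$ with $\sum_a\operatorname{Tr}(E_a\sigma)y_a=\sigma$ for all $\sigma$. Measure each of the $N$ copies, and let $\bar y$ be the average of the resulting matrices. In the expansion of $\mathbb E\|\bar y-\mathcal V_g(\phi)\|_2^2$, the cross terms vanish, so
$$\mathbb E\|\bar y-\mathcal V_g(\phi)\|_2^2=O(1/N) \tag{S.4}$$
uniformly in $g$. Choose $x$ to minimize $\|\bar y-\mathcal V_x(\phi)\|_2$. Then $\ell(g^{-1}x)\le\sqrt2\,\|\bar y-\mathcal V_g(\phi)\|_2$, and Markov's inequality finishes the proof. ∎

Each cross term is linear in a two-site marginal. Hence Eq. (S.4) also holds for any $N$-site state whose two-site marginals are all within $O(1/N)$ of $\phi\otimes\phi$.

## S4. Proof of Lemma 7

Fix a smooth compactly supported function $\zeta$ on $\mathbb R$ that equals $1$ on $[0,4T^2]$. For large $m$, put
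$$F_m(y)=\zeta(y)(1-y/m)^{-N},\qquad u(g)=F_m\big(m\ell(g)^2\big).$$
On the support of $\kappa$ we have $u=|\chi_\phi|^{-2N}$, so $\kappa\chi_\phi^{-N}=\kappa\,\overline{\chi_\phi}^{\,N}u$. The first two factors are characteristic functions of pure states and have norm one. By (F2), it suffices to bound $\|u\|_G$.

The function $u$ is right $K$-invariant. Hence $u_\pi$ has rank at most $n_\pi$, the dimension of the space of $K$-fixed vectors of $\pi$. Let $\Delta\ge0$ be the Laplacian of a bi-invariant metric on $G$, with eigenvalue $\lambda_\pi$ on the matrix elements of $\pi$. The Plancherel formula reads $\|u\|_{L^2}^2=\sum_\pi d_\pi^{-1}\|u_\pi\|_2^2$. Together with Cauchy–Schwarz, it gives
$$
\|u\|_G\le\sum_\pi\sqrt{n_\pi}\,\|u_\pi\|_2\le\Big(\sum_\pi\frac{d_\pi n_\pi}{(1+\lambda_\pi/m)^{2d}}\Big)^{1/2}\big\|(1+\Delta/m)^du\big\|_{L^2}. \tag{S.5}
$$

On right $K$-invariant functions, $\Delta$ is the Laplace–Beltrami operator of $M$ with the quotient metric, and $\pi$ contributes $d_\pi n_\pi$ eigenfunctions. Weyl's law on the compact $d$-dimensional manifold $M$ gives $\sum_{\lambda_\pi\le\Lambda}d_\pi n_\pi=O(\Lambda^{d/2})$ for $\Lambda\ge1$. Summing over the ranges $\lambda_\pi\le m$ and $2^{j-1}m<\lambda_\pi\le2^jm$ shows that the first factor in Eq. (S.5) is $O(m^{d/4})$.

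For the second factor, each derivative of $F_m$ is bounded uniformly in large $m$. The function $\ell^2$ is half the squared Euclidean distance to $\phi$, so it is smooth and its first derivatives are $O(\ell)$. On the support of $u$ we have $\ell=O(m^{-1/2})$. There, the derivatives of $m\ell^2$ of order $j\ge1$ are $O(m^{j/2})$, and by the chain rule so are those of $u$. Thus $(1+\Delta/m)^du$ is uniformly bounded and is supported on a set of measure $O(m^{-d/2})$. Its $L^2$ norm is $O(m^{-d/4})$, and the product in Eq. (S.5) is $O(1)$. ∎

## S5. Cramér's theorem for kernels

Cramér's theorem [14] states that if a sum of two independent real random variables is Gaussian, then both are Gaussian. We need a version for kernels that are not translation invariant. The proof follows Cramér's entire-function argument. For related noncommutative results, see Ref. [15].

**Lemma 8.** *Let $Q\ge0$ be an $n\times n$ matrix, and let $\mathcal D\subset\mathbb R^n$ be dense and contain $0$. Let $B_1,B_2$ be positive semidefinite kernels on $\mathcal D$ with $B_j(0,\cdot)=1$ and $B_1(X,Y)B_2(X,Y)=e^{Q(X,Y)}$. Then $B_1(X,Y)=e^{Q_1(X,Y)}$ for a matrix $Q_1$ with $0\le Q_1\le Q$.*

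*Proof.* Write $B_j(X,Y)=\langle b^j_X|b^j_Y\rangle$. The kernel $B_j-1$ is the Gram kernel of the vectors $b_X^j-b_0^j$, so it is positive semidefinite. By the Schur product theorem, so is $B_1B_2-B_1=B_1(B_2-1)$.

For $z\in\mathbb C^n$, let $v_z=\bigoplus_{k\ge0}(\sqrt Q z)^{\otimes k}/\sqrt{k!}$. These vectors depend holomorphically on $z$, and $\langle v_{\bar z}|v_{z'}\rangle=e^{z^TQz'}$. By the preceding paragraph, there is a contraction $S_1$ with $S_1v_X=b^1_X$ for all $X\in\mathcal D$. Hence
$$B_1(z,z')=\langle S_1v_{\bar z}|S_1v_{z'}\rangle$$
extends $B_1$ to an entire function on $\mathbb C^{2n}$, bounded in modulus by $\exp[\|Q\|(|z|^2+|z'|^2)/2]$. The same holds for $B_2$.

By density and analytic continuation, $B_1B_2=e^{z^TQz'}$ on all of $\mathbb C^{2n}$. So $B_j$ has no zeros, and $B_j=e^{q_j}$ with $q_j$ entire and $q_j(0,0)=0$. The real part of $q_j$ is bounded above by a quadratic. The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $q_j$ is a polynomial of degree at most two. It vanishes when $z=0$ or $z'=0$. Therefore $q_j=z^TQ_jz'$, with $Q_1+Q_2=Q$.

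Finally, $B_j-1$ is a positive semidefinite kernel on $\mathbb R^n$ by continuity. So is $\lim_{t\to0}t^{-2}[B_j(tX,tY)-1]=X^TQ_jY$. Evaluating it on a basis gives $Q_j\ge0$. ∎

## S6. Proof of Theorem 4

The direct part combines the estimate-and-convert strategy [4] with the comparison of pure-state families through their Gram matrices [16]. A general source has no spare copies for estimation, so the window state takes their place.

*Necessity in (i).* Theorem 5(i) and (F2) give normalized positive scalar functions $w_m$ with
$$\sup_g|\chi_{\psi_m}(g)-\chi_{\psi'_m}(g)w_m(g)|\to0 .$$
As $|w_m|\le1$, we have $|\chi_{\psi'_m}|\ge|\chi_{\psi_m}|-o(1)$ uniformly on $G$. Since $D(\mathcal U_g(\psi),\psi)^2=1-|\chi_\psi(g)|^2$, the target is regular. The kernels
$$\Theta_m(X,Y)=w_m\big(e^{-X/\sqrt m}e^{Y/\sqrt m}\big) \tag{S.6}$$
are positive semidefinite, have unit diagonal, and satisfy Eq. (5) on all of $\mathfrak g$.

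*Sufficiency in (i).* Fix $\eta>0$. By localizability and Theorem 5(ii) with $w=1$, there is $T$ such that, for all large $m$, $\psi_m$ can be converted covariantly to $\psi_m\otimes\beta_{m,T}$ with error at most $\eta$. By regularity, there is $\delta>0$ such that, for all large $m$, every $g$ with $\ell(g)\le\delta/\sqrt m$ moves both $\psi_m$ and $\psi'_m$ by at most $\eta$. Choose $\mathcal X$ as in Eq. (S.3).

For $X\in\mathcal X$, put $\psi_m^X=U_{e^{X/\sqrt m}}\psi_m$, and define $\psi_m'^X$ likewise. Take unit vectors $\xi_m^X$ with Gram matrix $\Theta_m$. By Eq. (5), the Gram matrices of the families $\{\psi_m^X\}$ and $\{\psi_m'^X\otimes\xi_m^X\}$ differ by $o(1)$.

Each family is isometric to the columns of the square root of its Gram matrix, and the square root is uniformly continuous on bounded sets of positive matrices. Composing the two isometries, completed to channels, and discarding $\xi_m^X$ gives channels $\Lambda_m$ with
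$$\max_{X\in\mathcal X}D\big(\Lambda_m(\psi_m^X),\psi_m'^X\big)\to0 .$$
These channels need not be covariant. By Eq. (S.3) and the choice of $\delta$,
$$
\sup_{\ell(h)\le T/\sqrt m}D\big(\Lambda_m(\mathcal U_h(\psi_m)),\mathcal U'_h(\psi'_m)\big)\le2\eta+o(1). \tag{S.7}
$$

Now measure the position $x\in G$ of the window register, and apply $\mathcal U'_x\circ\Lambda_m\circ\mathcal U_{x^{-1}}$ to the source. This channel is covariant, because acting with $g$ on both registers replaces $x$ by $gx$. On $\psi_m\otimes\beta_{m,T}$, the outcome satisfies $\ell(x^{-1})\le T/\sqrt m$. By Eq. (S.7) with $h=x^{-1}$, the output is within $2\eta+o(1)$ of $\psi_m'$. The total error is at most $3\eta+o(1)$, and $\eta$ was arbitrary.

*Necessity in (ii).* The target is regular by (i). Given any subsequence, pass to a further one along which the source has a limiting QGT $Q$. Setting $Y=X$ in Eq. (3) gives
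$$|\Gamma_m(0,X)|\to e^{-Q(X,X)/2}>0. \tag{S.8}$$
Take $\Theta_m$ from Eq. (S.6), and define $\Theta_m^\circ$ in the same way as $\Gamma_m^\circ$. Since $|\Gamma'_m|\le1$ and $|\Theta_m|\le1$, Eqs. (5) and (S.8) keep $|\Gamma'_m(0,X)|$ and $|\Theta_m(0,X)|$ away from zero for large $m$. Hence $\Gamma_m'^\circ$ and $\Theta_m^\circ$ are eventually bounded at each $(X,Y)$, and their product tends to $e^{Q(X,Y)}$.

A diagonal argument gives a further subsequence along which both converge on $\mathcal D=\mathbb Q^n$. By Lemma 8, $\Gamma_m'^\circ(X,Y)\to e^{Q'(X,Y)}$ there, with $0\le Q'\le Q$.

This convergence holds at an arbitrary pair $(X,Y)$ as well. Any limit point of $\Gamma_m'^\circ(X,Y)$ is attained along a subsequence on which both kernels converge on $\mathbb Q^n\cup\{X,Y\}$. Lemma 8 applies to this set, and the matrix it gives equals $Q'$ because the two limits agree on $\mathbb Q^n$.

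Thus $\widehat\psi'$ is normal. Starting the argument from a subsequence along which both limiting QGTs exist shows that they satisfy $Q\ge Q'$.

*Sufficiency in (ii).* Fix a finite set $\mathcal X$. We must show that the smallest attainable discrepancy in Eq. (5) tends to zero. It suffices to do so along some further subsequence of any given subsequence. By normality, we may assume that limiting QGTs $Q$ and $Q'$ exist, so that $P=Q-Q'\ge0$. With $\alpha_m(X)=\Gamma_m(0,X)/\Gamma'_m(0,X)$, Eqs. (3) and (S.8) give
$$
\frac{\Gamma_m(X,Y)}{\Gamma'_m(X,Y)}=\overline{\alpha_m(X)}\,\alpha_m(Y)\big(e^{P(X,Y)}+o(1)\big),\qquad|\alpha_m(X)|\to e^{-P(X,X)/2}.
$$
Put $b_m(X)=e^{-P(X,X)/2}\alpha_m(X)/|\alpha_m(X)|$ and
$$\Theta_m(X,Y)=\overline{b_m(X)}\,b_m(Y)\,e^{P(X,Y)} .$$
This matrix has unit diagonal, is positive semidefinite by the Schur product theorem, and satisfies Eq. (5). Part (i) now gives $\widehat\psi\succ\widehat\psi'$. ∎

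## S7. Proof of Theorem 3

The partial trace is covariant. So Theorem 1(ii) gives $C_{\rm cost}(\widehat\rho)\le\overline{\mathcal R}(\widehat\Psi)$ for every sequence of purifications.

Conversely, suppose that covariant channels $\mathcal E_m$ realize $\widehat\phi(R)\succ\widehat\rho$. Their covariant Stinespring isometries map $\phi^{\otimes N}$ to purifications $\Phi_m$ of $\mathcal E_m(\phi^{\otimes N})$. Enlarge each purifying space by an infinite-dimensional direct summand on which $G$ acts trivially. Uhlmann's theorem then gives purifications $\Psi_m$ of $\rho_m$ in the same spaces, with $D(\Phi_m,\Psi_m)\to0$. Hence $\widehat\phi(R)\succ\widehat\Psi$, and Theorem 1(ii) gives $\overline{\mathcal R}(\widehat\Psi)\le R$. ∎

## S8. Proof of Corollary 2

Here $\ell(t)=|\sin(t/2)|$ and
$$\Gamma_m(s,t)=e^{-ia_m(t-s)/\sqrt m}\,\varphi_m(t-s),\qquad\varphi_m(t)=\mathbb E\,e^{-itZ_m}.$$
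The phase cancels in $\Gamma_m^\circ$. If the laws of $Z_m$ are tight, the functions $\varphi_m$ are equicontinuous, so $\widehat\psi$ is regular.

(i) Suppose that the laws are tight and have only Gaussian limit points. Along a subsequence converging to a Gaussian of variance $v$, we get $\Gamma_m^\circ(s,t)\to e^{vst}$. Thus $\widehat\psi$ is normal, and $\Sigma(\widehat\psi)$ is the set of variances of the limit points. This set is compact by tightness. Since $Q^\phi=1/4$, Theorem 1(ii) gives the stated finite value.

Conversely, a finite cost implies normality. Along a subsequence with limiting QGT $v$, Eq. (S.8) gives $|\varphi_m(t)|^2\to e^{-vt^2}$. So $Z_m-Z'_m$ converges in law to $\gamma_{2v}$, where $Z_m'$ is an independent copy of $Z_m$. Because $0$ is a median of $Z_m$,
$$\Pr[|Z_m|\ge a]\le2\Pr[|Z_m-Z'_m|\ge a].$$
The subsequence is therefore tight, and its limit points are Gaussian by Cramér's theorem. Every subsequence contains such a subsequence, which proves (i).

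(ii) Apply Theorem 4(i) with target $\widehat\phi(R)$. The centering phases of the source and the target can be absorbed into $\Theta_m$. The two kernels then converge to $\varphi(t-s)$ and $e^{-R(t-s)^2/8}$, where $\varphi=\lim_m\varphi_m$. So Eq. (5) can be met for all finite sets if and only if $\varphi(t)e^{Rt^2/8}$ is a positive definite function. By Bochner's theorem, this means that $\mu=\gamma_{R/4}*\nu$ for some probability law $\nu$. ∎

## S9. Examples

**W states.** A direct computation gives
$$\chi_{W_m}(t)=e^{-imt/2}\cos^{m-2}(t/2)\,\big[1-m\sin^2(t/2)\big].$$
The energy is symmetric about $m/2$ and has variance $(3m-2)/4$. With $a_m=m/2$ and $\tau=t/2$, we get $\varphi_m(t)\to(1-\tau^2)e^{-\tau^2/2}$. This limit is not Gaussian, so the cost is infinite by Corollary 2(i).

The two-site marginals of $W_m$ equal $(1-2/m)\,\phi\otimes\phi+(2/m)W_2$. By the remark at the end of Sec. S3, one copy is localizable, and hence so are two copies. By Corollary 2(ii), the distillable coherence of $j\in\{1,2\}$ copies is the supremum of those $R\ge0$ for which
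$$(1-\tau^2)^je^{-s\tau^2/2},\qquad s=j-R,$$
is positive definite. For $s\le0$ this function is unbounded, so it is not positive definite. For $s>0$, write $\gamma_s(x)$ for the Gaussian density and $y=x/\sqrt s$. The inverse Fourier transform is $(1+\partial_x^2)^j\gamma_s$, which equals
$$
\frac{\gamma_s(x)}{s}\,(y^2+s-1)\quad(j=1),\qquad
\frac{\gamma_s(x)}{s^2}\,\big[(y^2+s-3)^2+4s-6\big]\quad(j=2).
$$
For $0<s\le j$, these are nonnegative exactly when $s\ge1$ and $s\ge3/2$, respectively. This proves Eq. (4). That this limit law acquires a Gaussian factor under self-convolution is a classical example in probability theory [17].

**A mixture with distillable eigenvectors.** Let $\rho_m=\frac12(\phi^{\otimes2m}+W_m\otimes W_m)$ in the clock setting. Its two orthogonal components have distillable coherence $2$ and $1/2$. Nevertheless, $C_{\rm dist}(\widehat\rho)=0$.

Suppose that a rate $R>0$ is achievable, and put $s=2-R$. We have
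$$\langle\phi^{\otimes m}|U_t|W_m\rangle=i\sqrt m\,e^{-imt/2}\sin(t/2)\cos^{m-1}(t/2).$$
After the centering phases are removed, the functions $w_m(t/\sqrt m)$ from Theorem 5(i) therefore converge to
$$\frac12e^{-s\tau^2/2}\begin{pmatrix}1&-\tau^2\\-\tau^2&(1-\tau^2)^2\end{pmatrix}.$$
This limit must be a positive definite function. So $s>0$, and its inverse Fourier transform is a positive semidefinite matrix at every $x$. The determinant of that matrix is a positive multiple of $(2s-4)y^2+s^2-2s+2$, which is negative for large $y$ because $s<2$. This is a contradiction. The off-diagonal entries of $\chi_\rho$ thus cannot be dropped from Eq. (1).

**Correlated losses.** For any $G$, let $\rho_m=\bigoplus_lq_m(l)\,\phi^{\otimes l}$, where the number $L_m$ of surviving copies has an arbitrary law $q_m$. Then
$$1+2\mathcal N_m=\sum_lq_m(l)\,\|\kappa\chi_\phi^{\,l-N}\|_G .$$
Each norm is at least $1$, equals $1$ for $l\ge N$, and is uniformly bounded for large $m$ by Lemma 7. For $l\le N-\delta m$, evaluate the function at a point with $\ell(g)=T/(2\sqrt m)$. By (F2) and Eq. (S.2), its norm is at least $2^{-d}e^{\delta T^2/8}-o(1)$, which exceeds $2$ for large $T$. Therefore
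$$\underline{\mathcal R}(\widehat\rho)=\sup\{r\ge0\mid\Pr[L_m<rm]\to0\}.$$
If this number is positive, the sequence is localizable by Lemma 6. In either case it equals $C_{\rm dist}(\widehat\rho)$. Here our rate reduces to the limit inferior in probability of classical information-spectrum theory [18].

## S10. Hamiltonians without a period

The mixed-state formula also determines how many clock-setting reference states can be distilled from states that have no period. Let $H_m$ be any Hamiltonian with pure point spectrum, and require covariance for all $t\in\mathbb R$. Let $\mathcal T_m$ be the pinching onto the eigenspaces of $H_m-\lfloor H_m\rfloor$.

The evolutions generated by $H_m$ and $\lfloor H_m\rfloor$ commute with $\mathcal T_m$ and agree on its range. So $\mathcal T_m$ is a covariant channel between these two systems, in either direction. Moreover,
$$\mathcal T_m(\rho)=\lim_{k\to\infty}\frac1k\sum_{j=0}^{k-1}\mathcal U_{2\pi j}(\rho)$$
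in trace norm, where $\mathcal U$ is generated by $H_m$. The evolution of the target has period $2\pi$, so every covariant channel into the target satisfies $\mathcal E\circ\mathcal T_m=\mathcal E$. Hence the distillable coherence of $\{\rho_m\}$ with Hamiltonians $H_m$ equals that of $\{\mathcal T_m(\rho_m)\}$ with Hamiltonians $\lfloor H_m\rfloor$. The latter is given by Theorem 1(i).
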